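\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm, mathtools, microtype}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}

\title{A Short Proof that Truthful Two-Stage Incentives are Constant when Effort Has One Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal (she) commits to a second-stage incentive that depends on the first-stage effort of a non-myopic agent (he). Dahleh, Horel, and Niazi state that, when types and incentives range over the positive reals, only constant incentive functions induce truthful play. We give a short proof of this result whenever the agent's effort cannot change sign, which includes every instance with non-negative efforts. The proof compares the incentive function with one of its chords at finitely many points and reads off a profitable deviation. It neither assumes nor needs to establish any regularity of the incentive function. The sign condition is absent from the original statement, but we show that the statement is false in every instance that violates it. Our proof therefore covers all the instances in which the result holds.
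\end{abstract}

\section{Introduction}\label{sec:intro}

Many incentive programs watch a user for a while before fixing the terms they offer him. An insurer, for example, may monitor a driver before setting his premium. A user who understands this has a reason to alter his behavior while he is being watched, and the planner would like to know whether she can use her observations without distorting them.

\cite{dhn2024} formalize this question as a two-stage contract between a principal (she) and a non-myopic agent (he). Their main result, Proposition~1 in their paper, answers it negatively: when types and incentives range over the positive reals, the agent plays truthfully only if his second-stage incentive ignores his first-stage action. They rewrite truthfulness as an inequality between convex conjugates and a Bregman divergence. They then sketch two steps, the first showing that the incentive function is continuous and the second that it is differentiable with zero derivative. We know of no other proof.

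The economic force behind the result is familiar from the ratchet effect. \cite{lt1988} show that a principal who cannot commit is unable to separate a continuum of types, because imitating a nearby type has a second-order cost today and a first-order benefit tomorrow. \cite{malcomson2016} obtains a related impossibility for relational contracts. Those models differ from the present one, and we borrow from them only this comparison of orders. Our tools are also classical. Incentive constraints along finite chains of types appear in \cite{rochet1987}. Comparing the slopes over a subdivision with the slope of the whole chord goes back to the work of Amp\`ere and Cauchy on the mean value inequality \citep{grabiner1978}.

In this paper, we replace both regularity steps with a single finite argument. If the incentive function is not constant, then along any subdivision it crosses a non-horizontal chord at some step. An agent who deviates by that step gains at least a fixed multiple of its length. On a fine subdivision, he loses an arbitrarily small multiple of its length. Section~\ref{sec:one} gives this proof, which rests on two one-line inequalities from Section~\ref{sec:model} and on no cited result.

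The proof requires all effort levels to have the same sign. This is natural for an effort, but it is not among the hypotheses of \cite{dhn2024}, and their proposition is false without it. Section~\ref{sec:both} constructs a non-constant truthful incentive function in every instance where effort can take both signs. The condition is thus exactly what the result needs.

\section{Problem Definition}\label{sec:model}

This section recalls the model of \cite{dhn2024} under the hypotheses of their Proposition~1. We write $\R_+^*$ for the set of positive reals.

\subsection{Single-stage Game}

The principal offers an incentive $u\in U$, and the agent chooses an effort $a$ from an interval $A\subseteq\R$. An agent of type $\theta\in\Theta$ receives
\[
	v_\theta(u,a) = ua-\theta\phi(a).
\]

\begin{assum}\label{assume:main}
$\Theta=U=\R_+^*$, and the cost $\phi:A\to\R$ is differentiable, strictly convex, and satisfies $\phi'(A)=U$. \hfill$\diamond$
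\end{assum}

This assumption is in force throughout. It makes $\phi'$ an increasing bijection from $A$ to $\R_+^*$, so $A$ has no smallest or largest element. Hence either $0\notin A$ and all efforts have the same sign, or $0\in A$ and both signs occur. In particular, $0\notin A$ whenever efforts are non-negative.

Since $v_\theta(u,\cdot)$ is strictly concave, its stationary point is the agent's unique best response. We denote this response and its value by
\[
	a_\theta(u)\coloneqq(\phi')^{-1}(u/\theta),
	\qquad
	W_\theta(u)\coloneqq v_\theta\big(u,a_\theta(u)\big).
\]
An agent who is offered $q$ remains free to play $a_\theta(p)$, so
\begin{equation}\label{eq:gain}
	W_\theta(q)-W_\theta(p)\geq (q-p)\,a_\theta(p)
	\qquad\text{for all } p,q\in U.
\end{equation}

\subsection{Two-stage Contract}

\begin{tcolorbox}[title={Timing},colback=black!10!white,colframe=black]
\begin{enumerate}
	\item Without knowing $\theta$, the principal announces an incentive $u_1\in U$ and an arbitrary function $u_2:A\to U$. The agent chooses an effort $x\in A$.
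	\item The agent is offered $u_2(x)$ and best-responds to it.
\end{enumerate}
\end{tcolorbox}

We fix $u_1$. Over the two stages, an agent of type $\theta$ collects
\begin{equation}\label{eq:total}
	V_\theta(x)\coloneqq v_\theta(u_1,x)+W_\theta\big(u_2(x)\big).
\end{equation}

\begin{defn}
The function $u_2$ \emph{induces truthful play} if $a_\theta(u_1)$ maximizes $V_\theta$ over $A$ for each $\theta\in\Theta$. \hfill$\diamond$
\end{defn}

As \cite{dhn2024} observe, every $x\in A$ is the truthful action of one type, namely $\theta_x\coloneqq u_1/\phi'(x)$. Convexity gives $\phi(y)-\phi(x)\leq\phi'(y)(y-x)$. The first-stage loss of this type from playing $y$ instead of $x$ therefore satisfies
\begin{equation}\label{eq:loss}
	v_{\theta_x}(u_1,x)-v_{\theta_x}(u_1,y)
	\leq u_1\left(\frac{\phi'(y)}{\phi'(x)}-1\right)(y-x).
\end{equation}

\section{Two-stage Contract with Efforts of One Sign}\label{sec:one}

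We now prove the impossibility result.

\begin{prop}\label{prop:main}
Under Assumption~\ref{assume:main}, suppose that $0\notin A$. Then a function $u_2:A\to U$ induces truthful play iff it is constant. \hfill$\diamond$
\end{prop}

The role of the sign condition is to make all types rank incentives in the same way. Let $p\preceq q$ mean $p\leq q$ if efforts are positive, and $p\geq q$ if they are negative. By \eqref{eq:gain}, for every type $\theta$,
\begin{equation}\label{eq:rank}
	p\preceq q
	\quad\Longrightarrow\quad
	W_\theta(q)-W_\theta(p)\geq |q-p|\,|a_\theta(p)|\geq 0.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Sufficiency.} For constant $u_2$, the second term of \eqref{eq:total} does not depend on $x$, and $a_\theta(u_1)$ maximizes the first.

\medskip\noindent\emph{Necessity.}
Suppose that $u_2(a)\neq u_2(b)$, with $a$ and $b$ named so that $u_2(a)\preceq u_2(b)$. Let $\ell$ be the affine function that agrees with $u_2$ at $a$ and $b$, and let $s>0$ be the absolute value of its slope. For $x$ between $a$ and $b$, the ratio $\ell(x)/\theta_x$ stays between two positive constants. Thus $a_{\theta_x}(\ell(x))$ stays between two points of $A$, and its absolute value is at least some constant $m>0$.

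Go from $a$ to $b$ along the strictly monotone sequence $a=x_0,x_1,\dots,x_n=b$ defined by
\[
	\frac{\phi'(x_{i+1})}{\phi'(x_i)}=r\coloneqq\left(\frac{\phi'(b)}{\phi'(a)}\right)^{1/n},
\]
with $n$ so large that $u_1|r-1|<sm$. Let $x$ be the last of $x_0,\dots,x_{n-1}$ such that $u_2(x)\preceq\ell(x)$; it exists because $x_0$ qualifies. Let $y$ be the next point. Then
\[
	u_2(x)\preceq\ell(x)\preceq\ell(y)\preceq u_2(y),
\]
where the last relation is an equality if $y=b$ and follows from the choice of $x$ otherwise.

Let type $\theta=\theta_x$ play $y$ instead of his truthful action $x$. By \eqref{eq:rank}, in the second stage he gains
\[
	W_\theta\big(u_2(y)\big)-W_\theta\big(u_2(x)\big)
	\geq W_\theta\big(\ell(y)\big)-W_\theta\big(\ell(x)\big)
	\geq sm\,|y-x|.
\]
By \eqref{eq:loss}, in the first stage he loses at most $u_1|r-1|\,|y-x|$, which is strictly less. Hence $u_2$ does not induce truthful play.
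\end{proof}

\begin{rem}
Because the proof uses finitely many types, it also gives a bound for discrete type spaces. Suppose that efforts are positive and that truthfulness is required only of finitely many types. Let $\bar\theta$ be the largest of them, and let consecutive types differ by a factor of at most $1+\varepsilon$. Given truthful actions $a,b$ with $u_2(a)<u_2(b)$, take for the $x_i$ the truthful actions from $a$ to $b$. We may use $m=a_{\bar\theta}(u_2(a))$, and the loss \eqref{eq:loss} is at most $u_1\varepsilon|y-x|$. Truthfulness thus forces $sm\leq u_1\varepsilon$, that is,
\[
	u_2(b)-u_2(a)\leq\varepsilon\,\frac{u_1\,|b-a|}{a_{\bar\theta}(u_2(a))}.
\]
This is in line with the small-step condition that \citet[Proposition~2]{dhn2024} obtain for two types. \hfill$\diamond$
\end{rem}

\section{Two-stage Contract with Efforts of Both Signs}\label{sec:both}

This section shows that no instance satisfying Assumption~\ref{assume:main} can be added to those covered by Proposition~\ref{prop:main}. When effort can change sign, types disagree about which incentive is better, and the principal can give each type the one he prefers.

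\begin{prop}\label{prop:sharp}
Under Assumption~\ref{assume:main}, suppose that $0\in A$. Then, for any $p<q$ in $U$, the function
\[
	u_2(x)=\begin{cases}
		q&\text{if } W_{\theta_x}(q)\geq W_{\theta_x}(p),\\
		p&\text{otherwise}
	\end{cases}
\]
induces truthful play and is not constant. \hfill$\diamond$
\end{prop}

\begin{proof}
For type $\theta_x$, the truthful action $x$ maximizes each of the two terms in \eqref{eq:total}, so $u_2$ induces truthful play.

As $\theta$ ranges over $\Theta$, both $a_\theta(p)$ and $a_\theta(q)$ range over $A$, which contains numbers of both signs. For a type with $a_\theta(p)>0$, inequality \eqref{eq:gain} gives $W_\theta(q)>W_\theta(p)$. For a type with $a_\theta(q)<0$, the same inequality with $p$ and $q$ exchanged gives $W_\theta(p)>W_\theta(q)$. Hence $u_2$ takes both values.
\end{proof}

\begin{exmp}
Let $A=\R$, $\phi(a)=e^a$, and $u_1=1$. Assumption~\ref{assume:main} holds, the truthful action of type $\theta$ is $-\log\theta$, and $W_\theta(u)=u\log(u/\theta)-u$. With $p=1$ and $q=2$, Proposition~\ref{prop:sharp} yields the truthful function equal to $2$ for $x\geq 1-\log 4$ and to $1$ elsewhere.

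Requiring continuity does not restore the impossibility result. In the same instance, take $u_2(x)=\min\{1,e^{-x}\}$. For $x\geq0$, substituting $z=x+\log\theta$ in \eqref{eq:total} gives
\[
	V_\theta(x)-V_\theta(0)=-(1-e^{-x})(e^z-1-z)\leq0,
\]
with equality when $z=0$. For $x\leq0$, we have $V_\theta(x)=x-\theta e^x+W_\theta(1)$, which is largest at $\min\{0,-\log\theta\}$. That point therefore maximizes $V_\theta$ over $\R$. If $-\log\theta\leq 0$, it is the truthful action. Otherwise, the equality case shows that the truthful action does equally well. So $u_2$ induces truthful play. \hfill$\diamond$
\end{exmp}

\section{Concluding Remarks}

This paper revisited the impossibility of reactive truthful incentives when types and incentives range over the positive reals. For efforts of one sign, we derived it by locating a single step at which the incentive function crosses a chord, with no continuity or differentiability step for that function. For efforts of both signs, we showed that it always fails. Under Assumption~\ref{assume:main}, truthful play therefore forces a constant incentive exactly when $0\notin A$.

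\begin{thebibliography}{5}

\bibitem[Dahleh et~al.(2024)]{dhn2024}
M.~A. Dahleh, T.~Horel, and M.~U.~B. Niazi.
\newblock Mitigating information asymmetry in two-stage contracts with non-myopic agents.
\newblock arXiv:2406.12648, 2024.

\bibitem[Grabiner(1978)]{grabiner1978}
J.~V. Grabiner.
\newblock The origins of Cauchy's theory of the derivative.
\newblock \emph{Historia Mathematica}, 5:379--409, 1978.

\bibitem[Laffont and Tirole(1988)]{lt1988}
J.-J. Laffont and J.~Tirole.
\newblock The dynamics of incentive contracts.
\newblock \emph{Econometrica}, 56(5):1153--1175, 1988.

\bibitem[Malcomson(2016)]{malcomson2016}
J.~M. Malcomson.
\newblock Relational incentive contracts with persistent private information.
\newblock \emph{Econometrica}, 84(1):317--346, 2016.

\bibitem[Rochet(1987)]{rochet1987}
J.-C. Rochet.
\newblock A necessary and sufficient condition for rationalizability in a quasi-linear context.
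\newblock \emph{Journal of Mathematical Economics}, 16(2):191--200, 1987.

\end{thebibliography}

\end{document}
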